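# Linear Regret of Information Relaxation Sampling with Correlated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the information relaxation sampling (IRS) policies of Min, Maglaras, and Moallemi in a finite-horizon Bayesian bandit with correlated arms. These policies interpolate between Thompson sampling (TS) and the Bayesian optimal policy. Their authors prove an $O(\sqrt{KT\log T})$ guarantee for independent arms and propose the Gaussian linear bandit as an extension.

We determine exactly when the guarantee for IRS.V-Zero extends. Its Bayesian regret is $O(\sqrt{T\log T})$ if the nonzero feature vectors are linearly independent, and it is linear in $T$ on *every other* instance. In particular, it is linear whenever there are more uncertain arms than dimensions. More accurate penalties do not prevent linear worst-case regret. With three arms and any positive correlation, it occurs for IRS.V-EMax and for every penalty strictly between the TS penalty and the ideal penalty, although both endpoints have regret $O(\sqrt T)$. Finally, every rule for choosing an arm from the IRS.V-Zero plan has worst-case regret $\Omega(\sqrt{KT})$ already in dimension one, and this is tight up to a logarithm.

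## 1. Introduction

Thompson sampling (Thompson, 1933) is popular partly because one rule serves many bandit models. When the mean rewards are linear in a shared parameter (Rusmevichientong and Tsitsiklis, 2010), it transfers information across arms automatically, and its Bayesian regret is governed by the dimension rather than the number of arms (Russo and Van Roy, 2014). It does, however, ignore the time horizon.

Min, Maglaras, and Moallemi (2019) address this using information relaxation (Brown, Smith, and Sun, 2010). Their decision maker (DM) simulates all future rewards, finds the best plan for that future under a penalty for using it, and takes the plan's first action. One penalty gives TS, and an ideal penalty gives the optimal policy (Opt). Between them lie IRS.V-Zero and IRS.V-EMax. For independent arms, the authors show that IRS.V-Zero tightens the usual performance bound and has suboptimality gap $O(\sqrt{KT\log T})$. Jeong and Min (2024) carry such results over to budgeted bandits, again with independent arms.

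In their §6, Min et al. suggest that the framework also improves on TS with correlated arms. They propose running IRS.V-Zero in the Gaussian linear bandit through their dynamic program over pull counts, and they state no theorem for this case. Our contribution is to show how far their guarantees extend in this direction:

1. We classify all Gaussian linear bandits according to whether IRS.V-Zero has regret $O(\sqrt{T\log T})$ or $\Omega(T)$.
2. We show that IRS.V-EMax, and penalties arbitrarily close to either endpoint, also have linear worst-case regret.
3. We determine, in fixed dimension and up to a logarithm, the best regret obtainable by using the IRS.V-Zero plan in some other way than taking its first action.

As an example, take two arms with means $\theta$ and $-\theta$, where $\theta\sim\mathcal N(0,1)$ and the noise has unit variance. The arms are equally informative, so the greedy policy is optimal, and TS has regret $\sqrt{2/\pi}\sum_{t\le T}1/t$. IRS.V-Zero has linear regret. It keeps pulling an arm that it knows to be worse.

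Other negative results for posterior sampling have different causes. Phan, Abbasi-Yadkori, and Domke (2019) obtain linear regret from approximate inference. Hamidi and Bayati (2020) obtain it from a misspecified model in growing dimension. The preprint arXiv:2612.44909 obtains it for policies that imagine only a fixed number of rewards. Lattimore and Szepesvári (2017) show that TS can miss the optimal coefficient of $\log T$ in linear bandits. Here the model is correct, inference is exact, and the whole horizon is simulated. That planning against a sampled future can mislead is an old observation in game search (Frank and Basin, 1998). To our knowledge, the regret of IRS with correlated arms has not been analyzed before.

## 2. Finite-horizon Bayesian Bandit with Correlated Arms

### 2.1. Problem

There are $K$ arms with distinct feature vectors $x_a\in\mathbb R^d$ and noise precisions $\lambda_a>0$. The parameter $\theta$ has a Gaussian prior with mean $m^0$ and precision matrix $\Lambda^0\succ0$. The $n$th pull of arm $a$ yields
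$$R_{a,n}=\mu_a+\lambda_a^{-1/2}\xi_{a,n},\qquad \mu_a\triangleq x_a^\top\theta,$$
where the $\xi_{a,n}$ are independent standard normals. The *outcome* $\omega$ consists of $\theta$ and all the rewards. We write $A_t$ for the action in period $t$ and $H_t$ for the history after $t$ periods.

**Bayesian update.** A belief is a pair $y=(m,\Lambda)$, with predictive means $\bar\mu_a\triangleq x_a^\top m$. It is *reachable* if it is the posterior after finitely many pulls. Starting from $y$, let $Y_a(j)$ be the sum of the next $j$ rewards of arm $a$, minus $j\bar\mu_a$. After further pull counts $\mathbf n=(n_a)$, the belief is
$$\Lambda(\mathbf n)=\Lambda+\sum_a\lambda_an_ax_ax_a^\top,\qquad m(\mathbf n)=m+\Lambda(\mathbf n)^{-1}\sum_a\lambda_ax_aY_a(n_a).\tag{1}$$
We put $\hat\mu_a(\mathbf n)\triangleq x_a^\top m(\mathbf n)$.

### 2.2. Bayesian Regret and Thompson Sampling

Let $V(\pi,T)$ be the expected total reward of a non-anticipating policy $\pi$, and let $V^*$ be the optimal value function. Define
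$$W^{\rm TS}(T,y)\triangleq T\,\mathbb E_y[\max_a\mu_a],\qquad \operatorname{BayesRegret}(\pi,T)\triangleq W^{\rm TS}-V(\pi,T).$$
When the belief is omitted, it is the prior.

Every sampling policy below draws a fresh outcome $\tilde\omega$ from its current belief in each period. Write $\tilde\mu_a\triangleq x_a^\top\tilde\theta$, and let $u_a\triangleq\max_b\tilde\mu_b-\tilde\mu_a$ be the sampled gap. Given the history, $\tilde\theta$ and $\theta$ have the same law. Hence
$$\operatorname{BayesRegret}(\pi,T)=\sum_{t=1}^T\mathbb E\big[u_{A_t}+\tilde\mu_{A_t}-\bar\mu_{A_t}\big],\tag{2}$$
where each summand uses the belief and sample of its own period. TS is the policy with $u_{A_t}=0$.

## 3. Information Relaxation Sampling

We recall the construction of Min et al. Suppose that $N$ periods remain. A *plan* is a sequence $(a_1,\dots,a_N)$. Under $\tilde\omega$, it generates rewards $r_s$, counts $\mathbf n_s$, and beliefs $y_s$. Given a penalty $z$, the *inner problem* maximizes $\sum_s(r_s-z_s)$ over plans. The policy $\pi^z$ takes the first action of an optimal plan, and the performance bound $W^z$ is the expected optimal value. Our results hold for any tie-breaking rule.

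**Penalty functions.** The penalty $z_s^{\rm TS}\triangleq r_s-\tilde\mu_{a_s}$ gives TS. An approximate value function $\widehat V$ gives
$$z_s=r_s+\widehat V(N-s,y_s)-\mathbb E\big[r_s+\widehat V(N-s,y_s)\,\big|\,y_{s-1},a_s\big].\tag{3}$$
The choices $\widehat V=0$, $W^{\rm TS}$, and $V^*$ give IRS.V-Zero, IRS.V-EMax, and the ideal penalty, whose policy is Opt. We also consider the segment joining the two endpoints:
$$z^\alpha\triangleq(1-\alpha)z^{\rm TS}+\alpha z^{\rm ideal}.$$
All these penalties have mean zero under non-anticipating policies, so they are dual feasible and $W^z\ge V^*$.

**Inner problems.** The objective of IRS.V-Zero is
$$\sum_{s=1}^N\hat\mu_{a_s}(\mathbf n_{s-1}).\tag{4}$$
Let $\Gamma(\mathbf n)$ be the posterior mean of $\max_a\mu_a$. By the tower property and summation by parts, the objective of IRS.V-EMax is
$$N\Gamma(\mathbf 0)+\sum_{s=1}^N\big[\hat\mu_{a_s}(\mathbf n_{s-1})-\Gamma(\mathbf n_{s-1})\big].\tag{5}$$

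**The effect of correlation.** The following informal calculation motivates the proofs. In the example with means $\pm\theta$, suppose the belief has mean $m>0$ and precision $P$. If the next simulated reward of the worse arm is $\kappa$ below its prediction, observing it raises the estimate of $\theta$. After $j$ more pulls the increase is about $\kappa/(P+j)$.

The objective (4) credits this increase to every later pull of the better arm, for a total of about $\kappa\log(1+N/P)$. The cost is $2m$. Both quantities remain of constant order when $N$ and $P$ are of order $T$. Thus the plan often starts with a pull of the worse arm. It contains few such pulls, but the policy draws a new plan in every period and executes only its beginning.

## 4. Analysis

Our first result shows that this example is typical.

**Theorem 1 (Dichotomy for IRS.V-Zero).** *Fix the features, the noise precisions, and the prior.*

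*(i) If the nonzero features are linearly dependent, there is $c>0$ such that, for all sufficiently large $T$,*
$$\operatorname{BayesRegret}(\pi^{\text{V-Zero}},T)\ge cT.$$

*(ii) Otherwise, $\operatorname{BayesRegret}(\pi^{\text{V-Zero}},T)=O(\sqrt{T\log T})$.*

*In both cases, TS has regret $O(\sqrt{T\log T})$ and $|W^{\text{V-Zero}}-W^{\rm TS}|=O(\sqrt{T\log T})$.*

The same dichotomy therefore holds for the suboptimality gap $W^z-V(\pi^z)$ studied by Min et al. Their rate in $T$ survives precisely when the unknown means have a nonsingular covariance matrix.

The proof is in §B. The main step is an exchange argument. On an event of constant probability, every optimal plan uses inferior arms to raise the estimate of the best arm. Moving a suitable prefix of those pulls to the front strictly improves any such plan that starts with the best arm.

One might attribute the failure to the crude approximation $\widehat V=0$, or to exact linear dependence. In the worst case neither is needed. Consider three arms with unit noise and means $\mu_0=0$, $\mu_1=\theta_1$, $\mu_2=\theta_2$, under the prior
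$$m^0=\Big(\frac{\zeta}{\sqrt T},\,-1\Big),\qquad \Lambda^0=\frac{T}{1-\rho}\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.\tag{6}$$
The two unknown means have correlation $\rho$.

**Theorem 2 (Linear regret between the endpoints).** *Fix $\rho\in(0,1)$. Let $z$ be the IRS.V-Zero or IRS.V-EMax penalty and set $\zeta=4$, or let $z=z^\alpha$ with $\alpha\in(0,1)$ and set $\zeta=-4$. There is $c>0$ such that, under (6) and for all sufficiently large $T$,*
$$\operatorname{BayesRegret}(\pi^z,T)\ge cT.$$
*On the same instance, TS and Opt have regret at most $\sqrt{2T}$.*

Here the prior depends on $T$, as is usual for worst-case bounds. The guarantee of Min et al. is uniform over prior means and improves as the prior concentrates. Theorem 2 rules out such a guarantee at any positive correlation. The proof is in §C.

**Remark 1.** Tightness of the bound does not protect the policy. Since $\hat\mu_a\le\Gamma$, equation (5) gives $W^{\text{V-EMax}}\le W^{\rm TS}$. Convexity of $W^z$ in $z$ and strong duality give $W^{z^\alpha}-V^*\le(1-\alpha)\sqrt{2T}$ under (6).

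It remains to ask whether the plan can be used more wisely. A *selection rule* is any policy that samples $\tilde\omega$ in each period and pulls an arm occurring somewhere in an optimal plan for (4). The choice may depend arbitrarily on the history and on $\tilde\omega$. One example is the most-pulled arm, which Min et al. use for independent arms.

**Theorem 3 (Limits of selection rules).** *There are absolute constants $c,C,K_0>0$ such that the following hold with unit noise.*

*(i) Let $K_0\le K\le T/4$ and $d=1$. Take $K+1$ arms with $x_0=0$, $x_1=1$, and $x_2,\dots,x_K\in[\frac12,1)$. There is a Gaussian prior under which every selection rule has regret at least $c\sqrt{KT}$, while TS has regret at most $\sqrt T/4$. Moreover, $W^{\text{V-Zero}}\ge W^{\rm TS}+c\sqrt{KT}$.*

*(ii) On any $K$-armed instance with prior variances $\operatorname{Var}(\mu_a)\le1$ and $T\ge2$, pulling the arm at a uniformly random position of the optimal plan has regret at most $C\sqrt{d(d+K)T}\,\log T$.*

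A different selection rule thus restores sublinear regret for fixed $K$. No selection rule recovers the independence of $K$ that TS enjoys, and with $K=\lfloor T/4\rfloor$ all of them have linear regret. The inequality $W^{\text{V-Zero}}\le W^{\rm TS}$, proved by Min et al. for independent arms, also fails by order $\sqrt{KT}$. The proof is in §D.

## 5. Conclusion

**Implications for bandit algorithms.** IRS.V-Zero has linear regret on exactly those Gaussian linear bandits in which the features reduce the number of unknown means. Changing the selection rule repairs the dependence on $T$, but not the dependence on $K$.

**Implications for information relaxation.** A plan's gain from its first few actions enters the performance bound once, whereas the policy pays for those actions every time it replans. This is why a nearly tight bound can accompany a poor policy. Our lower bounds use the reward model of Min et al., with a separate noise sequence for each arm. We leave open whether another coupling of the simulated rewards yields regret independent of $K$.

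## A. Preliminary Lemmas

In §A and §B, $C$ denotes constants that depend only on the instance, unless stated otherwise. We write $\|v\|_\Lambda^2=v^\top\Lambda v$. The first lemma is a form of a classical fact about weighted least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990).

**Lemma 1 (Bounded regression coefficients).** *There is $B\ge1$ such that, for every reachable belief and all arms $a,b$,*
$$|x_b^\top\Lambda^{-1}x_a|\le B\,x_a^\top\Lambda^{-1}x_a.$$
*After $n$ pulls of arm $a$, we also have $x_a^\top\Lambda^{-1}x_a\le\min\{1/(\lambda_an),\,C/(1+n)\}$.*

*Proof.* Write $\Lambda=\sum_ic_iv_iv_i^\top$ with $c_i\ge0$, where the fixed list $(v_i)$ consists of the features and the columns of $(\Lambda^0)^{1/2}$. Applying the Cauchy–Binet formula to $\det(\Lambda+x_ax_b^\top)-\det\Lambda$ gives
$$\det(\Lambda)\,x_b^\top\Lambda^{-1}x_a=\sum_{|I|=d-1}\Big(\prod_{i\in I}c_i\Big)\det(v_I,x_a)\det(v_I,x_b).$$
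Choose $B$ to bound the finitely many ratios $|\det(v_I,x_b)/\det(v_I,x_a)|$ with nonzero denominator. The last claim follows from $\Lambda\succeq\Lambda^0+\lambda_anx_ax_a^\top$. ∎

**Lemma 2 (Random walks in a tube).** *Let $S$ be a standard Gaussian random walk and let $\varepsilon,D>0$.*

*(a) $\mathbb P[\,|S(j)|\le\varepsilon j\text{ for all }j\ge1\,]>0$.*

*(b) $\mathbb P[\,|S(j)+\delta j|\le\varepsilon\min(j,\sqrt T)\text{ for all }j\le T\,]$ is bounded away from zero, uniformly over $T$ and $|\delta|\le D/\sqrt T$.*

*Proof.* The Gaussian correlation inequality (Royen, 2014) states that $\mathbb P[E\cap F]\ge\mathbb P[E]\,\mathbb P[F]$ for closed symmetric convex sets under a centered Gaussian law. It bounds the probability in (a) below by $\prod_j\mathbb P[|S(j)|\le\varepsilon j]>0$.

For (b) with $\delta=0$, apply the inequality again. The event $\max_{j\le T}|S(j)|\le\varepsilon\sqrt T$ is at least as likely as Brownian motion staying in $[-\varepsilon,\varepsilon]$ up to time one. Finally, shifting a symmetric set by a vector $h$ multiplies its standard Gaussian measure by at least $e^{-\|h\|^2/2}$, and here $\|h\|^2=T\delta^2\le D^2$. ∎

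**Lemma 3 (Uniform confidence radius).** *Let $T\ge2$. In each period of a sampling policy there is a random variable $Z$ such that, for all counts $\mathbf n$ feasible in the inner problem,*
$$\|m(\mathbf n)-\tilde\theta\|_{\Lambda(\mathbf n)}\le Z.$$
*Every standardized noise term available in the inner problem is at most $Z$ in absolute value. We have $\mathbb EZ^2\le d+CK\log T$ with $C$ absolute. For a fixed instance, $\mathbb E(Z-C\sqrt{\log T})^+\le1/T$.*

*Proof.* Append each arm's simulated rewards to its observed rewards. Given the history, this table together with $\tilde\theta$ has the law of the true outcome. Unconditionally, therefore, $\tilde\theta$ has the prior law, and the standardized residuals $\xi'_{a,j}$ of the table about $\tilde\mu_a$ are independent standard normals. Let $S'_a$ be their partial sums and define
$$Z^2\triangleq\|m^0-\tilde\theta\|^2_{\Lambda^0}+\sum_a\max_{1\le j\le T}\max\{S'_a(j)^2/j,\ (\xi'_{a,j})^2\}.$$
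Let $\nu_a$ be the number of real pulls so far. For every vector $v$,
$$v^\top\Lambda(\mathbf n)(m(\mathbf n)-\tilde\theta)=v^\top\Lambda^0(m^0-\tilde\theta)+\sum_a\sqrt{\lambda_a}\,v^\top x_a\,S'_a(\nu_a+n_a)\le\|v\|_{\Lambda(\mathbf n)}Z$$
by Cauchy–Schwarz. This proves the first claim. The moment bounds follow from Gaussian tails and a union bound. ∎

## B. Proof of Theorem 1

### B.1. The First Action of an Optimal Plan

Suppose that $x_1\ne0$ lies in the span of the other features. Rescaling the rewards, we may assume $\lambda_1=1$. Let $P\triangleq1/(x_1^\top\Lambda^{-1}x_1)$ be the current precision of $\mu_1$.

**Proposition 1.** *For all $0<\Delta\le M$ there is $L$ such that, for each $L'\ge L$, there are $p>0$ and $\underline P$ with the following property. Suppose that a reachable belief and the remaining horizon satisfy*
$$\Delta\le\bar\mu_1-\bar\mu_b\le M\quad(b\ne1),\qquad P\ge\underline P,\qquad L\le N/P\le L'.$$
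*Then, with probability at least $p$, no optimal plan for (4) begins with arm 1.*

*Proof.* Call a pull of any other arm *external*. Write counts as $(j,\mathbf k)$, where $j$ counts pulls of arm 1 and $\mathbf k$ counts external pulls. Let $\mathbf e_b$ denote one pull of arm $b$. Let $P(\mathbf k)$ be the precision of $\mu_1$ at $(0,\mathbf k)$, and put
$$\beta_b(\mathbf k)\triangleq P(\mathbf k)\,x_b^\top\Lambda(0,\mathbf k)^{-1}x_1,\qquad h(\mathbf k)\triangleq\sum_{b\ne1}\lambda_b\beta_b(\mathbf k)Y_b(k_b).$$
Thus $\beta_b$ is the regression coefficient of $\mu_b$ on $\mu_1$, and $|\beta_b|\le B$ by Lemma 1. Conditioning first on the external rewards and then on those of arm 1 gives
$$f(j,\mathbf k)\triangleq\hat\mu_1(j,\mathbf k)-\bar\mu_1=\frac{h(\mathbf k)+Y_1(j)}{P(\mathbf k)+j},$$
$$\hat\mu_b(j,\mathbf k)-\hat\mu_b(0,\mathbf k)=\beta_b(\mathbf k)\,\frac{Y_1(j)-jf(0,\mathbf k)}{P(\mathbf k)+j}.\tag{7}$$
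Consequently,
$$f(j,\mathbf k')-f(j,\mathbf k)=\frac{h(\mathbf k')-h(\mathbf k)-[P(\mathbf k')-P(\mathbf k)]f(j,\mathbf k)}{P(\mathbf k')+j}.\tag{8}$$
The identity $\Lambda^{-1}-\Lambda'^{-1}=\Lambda^{-1}(\Lambda'-\Lambda)\Lambda'^{-1}$ yields
$$0\le P(\mathbf k+\mathbf e_b)-P(\mathbf k)=\lambda_b\beta_b(\mathbf k)\beta_b(\mathbf k+\mathbf e_b)\le C.\tag{9}$$

**Step 1: An influential arm.** Write $x_1=\sum_{b\ne1}\alpha_bx_b$. Then $\sum_{b\ne1}\alpha_b\beta_b(\mathbf 0)=1$, so some arm $b^*$ has $|\beta_{b^*}(\mathbf 0)|\ge1/\sum_b|\alpha_b|$. By the Sherman–Morrison formula,
$$|\beta_b(\mathbf e_b)|\ge\frac{|\beta_b(\mathbf 0)|}{1+\lambda_bx_b^\top(\Lambda^0)^{-1}x_b}.$$
Hence $\lambda_{b^*}|\beta_{b^*}(\mathbf e_{b^*})|\ge c_1$ for a constant $c_1>0$ depending only on the instance. Let $\iota$ be the sign of $\beta_{b^*}(\mathbf e_{b^*})$.

**Step 2: The event.** Set $\kappa=\Delta/(8KB)$, and choose $L$ so that $\frac14c_1\kappa\log(L/2)>2M$. Given $L'$, set $\gamma=\Delta/(4L')$. We then choose $\varepsilon\le\kappa/2$ sufficiently small in terms of these constants, and finally $\underline P$ sufficiently large. Let $\mathcal E$ be the event
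$$|Y_a(j)-\iota\kappa\mathbf 1\{a=b^*\}|\le\varepsilon j\qquad\text{for all }a\text{ and all }j\ge1.$$
It is implied by three independent conditions:

- Every $|\tilde\mu_a-\bar\mu_a|$ is at most $\varepsilon/3$.
- The first noise term of each arm is within $\varepsilon/3$ of $\iota\kappa\mathbf 1\{a=b^*\}$.
- For each arm and each $j$, the sum of the next $j$ noise terms is at most $\varepsilon j/3$ in absolute value.

Since $\Lambda\succeq\Lambda^0$, Lemma 2(a) gives $\mathbb P[\mathcal E]\ge p>0$ uniformly over beliefs.

Work on $\mathcal E$ from now on. We have $|Y_a(j)|\le2\kappa j$, so (1) and Lemma 1 give
$$|\hat\mu_a(\mathbf n)-\bar\mu_a|\le2KB\kappa=\Delta/4.\tag{10}$$
Also, $|f(j,\mathbf 0)|\le\varepsilon$ and $|h(\mathbf k)|\le C(\kappa+\varepsilon\sum_bk_b)$.

**Step 3: Optimal plans contain external pulls.** Define the *gain* of a plan as its value minus the value of pulling arm 1 throughout. Consider pulling $b^*$ once and then arm 1. Since $h(\mathbf e_{b^*})\ge c_1\kappa/2$, equations (8) and (9) bound its gain below by
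$$-M-\varepsilon+\sum_{j=0}^{N-2}\frac{c_1\kappa/2-C\varepsilon}{P+C+j}\ \ge\ -2M+\frac{c_1\kappa}{4}\log\frac L2\ >\ 0.$$
Every optimal plan therefore has positive gain.

**Step 4: Those pulls are few and raise $h$.** Fix an optimal plan with $k\ge1$ external pulls. Let $\mathbf k_i$ count its first $i$ external pulls, and write $h_i=h(\mathbf k_i)$ and $P_i=P(\mathbf k_i)$, so that $h_0=0$.

Pair its pulls of arm 1 with the first $N-k$ pulls of the constant plan, and its external pulls with the last $k$. By (8)–(10),
$$0<\text{gain}\le L'\Big(\max_{0\le i\le k}h_i+C\varepsilon k\Big)-k\Delta/2.$$
For small $\varepsilon$, this implies
$$\max_ih_i>\gamma k.\tag{11}$$
Since $|h_i|\le C(\kappa+\varepsilon k)$, it follows for small $\varepsilon$ that $k\le2C\kappa/\gamma$. For large $\underline P$ we then have $P_i\le2P$ and $|h_i|\le\varepsilon P_i$. In particular, $|f(j,\mathbf k_i)|\le\varepsilon$ for all $i$ and $j$.

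**Step 5: The exchange.** Let $r$ maximize $h_i-\gamma i$ over $0\le i\le k$. By (11), $r\ge1$. By construction, $h_r-h_i\ge\gamma(r-i)$ for $i<r$.

Let $j_i$ be the number of pulls of arm 1 before the $i$th external pull, and suppose that $j_1\ge1$. Move the first $r$ external pulls to the front, keeping their order. Payoffs after step $j_r+r$ are unchanged.

For $j<j_r$, the $(j+1)$st pull of arm 1 is overtaken by $o_j=\#\{i\le r:j_i>j\}$ external pulls. By (8) and (9), its payoff increases by at least
$$\frac{(\gamma-C\varepsilon)o_j}{2P+j}\ge\frac{\gamma\,o_j}{4(P+j)}.$$
By (7), the payoff of the $i$th external pull decreases by at most $2B\varepsilon j_i/(P+j_i)$. The total change is therefore at least
$$\Big(\frac\gamma4-2B\varepsilon\Big)\sum_{i=1}^r\frac{j_i}{P+j_i}>0.$$
This contradicts optimality, so $j_1=0$. ∎

### B.2. Proof of Part (i)

We first find a nonzero vertex of the convex hull of the features that lies in the span of the other features. If all nonzero features are vertices, any dependence among them provides one. Otherwise, express a nonzero non-vertex as a convex combination of vertices, and solve for a nonzero vertex with positive weight. Label this arm 1.

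Because $x_1$ is a vertex and the prior has full support, there is $\Delta_0>0$ such that the event
$$F\triangleq\{\mu_1\ge\mu_b+\Delta_0\text{ for all }b\ne1\}$$
has probability $q>0$. Set $\Delta=q\Delta_0/4$. By the Jensen and Markov inequalities, we can choose $M\ge\Delta$ so that $\mathbb P[\max_b|\bar\mu_1-\bar\mu_b|>M]\le q/8$ in every period. Take $L$ from Proposition 1.

After $t\ge1$ periods, of which $\nu_1$ were spent on arm 1, we have $\nu_1\le P\le C_0t$ for some $C_0\ge1$. Put $\delta=\min\{1/2,\,1/(2C_0L)\}$ and $L'=4/\delta$, and consider $t\in[\delta T/2,\delta T]$. If $\nu_1\ge t/2$ and $T$ is large, then $N=T-t$ satisfies $L\le N/P\le L'$, and $P\ge\underline P$.

Let $q_t=\mathbb P[F\mid H_t]$, so that $\mathbb P[q_t\ge q/2]\ge q/2$.

**Case 1:** For some such $t$, $\mathbb P[q_t\ge q/2,\ \nu_1<t/2]\ge q/8$. Then $\mathbb P[F,\ \nu_1<t/2]\ge q^2/16$. The regret is at least $q^2\Delta_0t/32$, which is linear in $T$.

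**Case 2:** Otherwise, for each such $t$, with probability at least $q/4$ we have
$$q_t\ge q/2,\qquad \nu_1\ge t/2,\qquad \max_b|\bar\mu_1-\bar\mu_b|\le M.$$
Let $g_a=\mathbb E[\max_b\mu_b-\mu_a\mid H_t]$. On this event, $g_b\ge2\Delta$ for all $b\ne1$. If $g_1\ge\Delta$, every action has conditional regret at least $\Delta$. If $g_1<\Delta$, then $\bar\mu_1-\bar\mu_b=g_b-g_1\ge\Delta$, and Proposition 1 gives conditional regret at least $2p\Delta$. Summing over $t$ proves part (i). ∎

### B.3. Proof of the Upper Bounds

Let $\nu_a$ be the real pull counts. On every instance, Lemmas 1 and 3 give
$$|\hat\mu_a(\mathbf n)-\tilde\mu_a|\le\frac{CZ}{\sqrt{1+\nu_a+n_a}}.\tag{12}$$
Hence the value of each plan is within $CZ\sqrt N$ of $\sum_s\tilde\mu_{a_s}$. This proves the claim about $W^{\text{V-Zero}}$. It also shows that an optimal plan has $\sum_su_{a_s}\le CZ\sqrt N$, so its most-pulled arm $a^\circ$ satisfies $u_{a^\circ}\le CZ/\sqrt N$.

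Now suppose that the nonzero features are linearly independent. Their means then have a prior precision matrix $Q$, and their posterior covariance $\Sigma$ satisfies
$$\big(Q+\operatorname{diag}(\lambda_a(\nu_a+n_a))\big)\Sigma=I.$$
By Lemma 1, every entry in column $b$ of $\Sigma$ is at most $C/(1+\nu_b)$ in absolute value. For $a\ne b$, the $(a,b)$ entry of the identity above therefore gives
$$|\Sigma_{ab}|\le\frac{C}{(1+n_a)(1+\nu_b)}.$$
Each simulated reward differs from its predictive mean by at most $CZ$. Thus (1) yields
$$|\hat\mu_a(\mathbf n+\mathbf e_b)-\hat\mu_a(\mathbf n)|\le\frac{CZ}{(1+n_a)(1+\nu_b)}\qquad(a\ne b).\tag{13}$$
This also holds, trivially, if either feature is zero.

Suppose that an optimal plan pulls an arm $b\ne a^\circ$ exactly $k\ge1$ times. Delete those pulls and append $k$ pulls of $a^\circ$. By (12), each deleted pull paid at most $\tilde\mu_b+CZ/\sqrt{1+\nu_b}$, and each new pull pays at least $\tilde\mu_{a^\circ}-CZ/\sqrt N$. By (13), the remaining payoffs change by at most $CkZ\log T/(1+\nu_b)$ in total. Optimality implies that every arm $b$ in the plan satisfies
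$$u_b+\tilde\mu_b-\bar\mu_b\le CZ\left(\frac1{\sqrt N}+\frac1{\sqrt{1+\nu_b}}+\frac{\log T}{1+\nu_b}\right).\tag{14}$$

Insert (14) into (2). By Lemma 3, replacing $Z$ with $C\sqrt{\log T}$ costs $O(\log T)$ in total. Along every sample path,
$$\sum_t(1+\nu_{A_t})^{-1/2}\le2\sqrt{KT},\qquad \sum_t(1+\nu_{A_t})^{-1}\le K(1+\log T).$$
This proves part (ii). For the arm chosen by TS, (14) holds on every instance by (12), so TS obeys the same bound. ∎

## C. Proof of Theorem 2

Constants here depend only on $\rho$ and $\alpha$, and $T$ is large. Every belief reached within $T$ pulls has a covariance $\Sigma=\Lambda^{-1}$ satisfying
$$\frac cT I\preceq\Sigma\preceq\frac1TI,\qquad \Sigma_{12}\ge\frac{\rho(1-\rho)}{4T}.\tag{15}$$
By (2), the regret of TS in each period is at most $\mathbb E\|\tilde\theta-m\|\le\sqrt{2/T}$. This proves the claims for TS and Opt.

Under the predictive law, one pull moves $m$ by a centered vector of norm at most $|\xi|/T$, with $\xi$ standard normal. It reduces $\Sigma_{11}$ by at most $\Sigma_{11}/T$, so it changes $\sigma\triangleq\Sigma_{11}^{1/2}$ by at most $T^{-3/2}$.

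### C.1. Reducing the Inner Problems

**Lemma 4.** *If $N\le T$ and $\Lambda\succeq TI$, then $0\le V^*(N,y)\le T\big(\max(m_1,m_2)+T^{-1/2}\big)^+$.*

*Proof.* Arm 0 gives the lower bound. Let any policy pull arm $a$ a total of $\tau_a$ times. Put $\tau=\tau_1+\tau_2$, and let $m'$ be its final posterior mean. Its expected reward is
$$\mathbb E[\tau_1m'_1+\tau_2m'_2]\le\max(m_1,m_2)\,\mathbb E\tau+\mathbb E[\tau\|m'-m\|].$$
Orthogonality of martingale increments gives $\mathbb E\|m'-m\|^2\le\mathbb E\tau/T^2$. Since $\mathbb E\tau^2\le T\,\mathbb E\tau$, the last term is at most $\mathbb E\tau/\sqrt T$. ∎

Let $G\triangleq m_1\Phi(m_1/\sigma)+\sigma\phi(m_1/\sigma)$ be the posterior mean of $\theta_1^+$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Define
$$U_a\triangleq\begin{cases}\hat\mu_a&\text{for IRS.V-Zero},\\ \hat\mu_a-G&\text{for IRS.V-EMax},\\ (1-\alpha)\tilde\mu_a+\alpha\hat\mu_a&\text{for }z^\alpha.\end{cases}$$

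**Lemma 5.** *Suppose that all feasible counts satisfy $\|m(\mathbf n)-m^0\|\le2/\sqrt T$. Then the inner objective equals $J\triangleq\sum_sU_{a_s}(\mathbf n_{s-1})$, up to a plan-independent constant and an error $O(Te^{-cT})$.*

*Proof.* For IRS.V-Zero this is (4). For IRS.V-EMax, use (5) and note that $\Gamma-G$ lies between zero and the posterior mean of $\theta_2^+$, which is at most $e^{-cT}$.

For $z^\alpha$, we have $\zeta=-4$, so both coordinates of $m(\mathbf n)$ are at most $-2/\sqrt T$. By Lemma 4, the term $V^*(N-s,y_s)$ in (3) vanishes along every plan. Its conditional expectation lies between zero and $\mathbb E(|\xi|-\sqrt T)^+\le e^{-T/2}$. ∎

### C.2. The First Action

After $t\le T/2$ real periods, $\mathbb E\|m-m^0\|^2\le t/T^2$. Hence $\|m-m^0\|\le T^{-1/2}$ with probability at least $1/2$. Fix such a belief, with $N\ge T/2$ periods remaining.

Set $\vartheta=7/(1-\alpha)$ for $z^\alpha$, and $\vartheta=0$ otherwise. For a constant $\kappa$ chosen below, let $\mathcal E$ be the event that
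$$\sqrt T\,\tilde\theta_1\in[\vartheta,\vartheta+1],\qquad|\tilde\theta_2-m_2|\le T^{-1/2},\qquad Y_2(1)\in[\kappa,\kappa+1],$$
$$|Y_1(j)|\le\tfrac14\min(j,\sqrt T),\qquad|Y_2(j+1)-Y_2(1)|\le\tfrac14\min(j,\sqrt T)\qquad(j\le T).$$
By (15) and Lemma 2(b), $\mathbb P[\mathcal E]\ge p>0$ uniformly in $T$ and the belief.

Write $(j,k)$ for the counts of arms 1 and 2. On $\mathcal E$, equation (1) gives $\|m(j,k)-m\|\le T^{-1/2}$, so Lemma 5 applies. Over all feasible counts,
$$U_1=O(T^{-1/2}),\qquad U_2=-1+O(T^{-1/2}),\qquad \min U_1\ge\max U_0+T^{-1/2}.\tag{16}$$
The last inequality is checked in each case:

- For IRS.V-Zero, $U_0=0$ and $U_1\ge2/\sqrt T$.
- For IRS.V-EMax, $U_0\le-2/\sqrt T$ and $U_1\ge-\sigma\ge-1/\sqrt T$.
- For $z^\alpha$, $U_0=0$ and $U_1\ge(7-6)/\sqrt T$.

In this region $|m_1|/\sigma$ is bounded. Thus, as a function of the belief, $U_1$ satisfies $\gamma\le\partial U_1/\partial m_1\le1$ and $|\partial U_1/\partial\sigma|\le1$, where $\gamma>0$ does not depend on $\kappa$. Applying (1) from the intermediate beliefs gives
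$$m_1(j,1)-m_1(j,0)=\Sigma_{12}(j,1)\big[Y_2(1)-(m_2(j,0)-m_2)\big],$$
$$m_1(j,k)-m_1(j,1)=\Sigma_{12}(j,k)\big[Y_2(k)-Y_2(1)-(k-1)(m_2(j,1)-m_2)\big].$$
Also, $\|m(j,0)-m\|\le j/(4T)$. Using (15) and choosing $\kappa$ large, we obtain, for $k\ge1$,
$$U_1(j,1)-U_1(j,0)\ge\frac5T,\qquad|U_1(j,k)-U_1(j,1)|\le\frac{k-1}{3T},\qquad|U_2(j,0)-U_2(0,0)|\le\frac jT.\tag{17}$$

Let $J^\circ$ be the value of $J$ for the plan $(2,1,\dots,1)$. We compare every plan with this one.

**Case 1:** The plan uses only arm 1. Then $J-J^\circ\le1+o(1)-5(N-1)/T\le-1$.

**Case 2:** The plan avoids arm 0 and pulls arm 2 exactly $k\ge1$ times, the first time after $i$ pulls of arm 1. Pair the two first pulls of arm 2, and pair the pulls of arm 1 in order. Pair the other pulls of arm 2 with the last $k-1$ pulls of the reference plan. By (16) and (17),
$$J-J^\circ\le\frac iT-\frac{5i}T+\frac{k-1}3-(k-1)(1-o(1))\le-\frac{4i}T.$$

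**Case 3:** The plan uses arm 0. Such pulls do not change the belief. By (16), deleting them and appending pulls of arm 1 increases $J$ by at least $T^{-1/2}$. The first two cases then give $J\le J^\circ-T^{-1/2}$.

Every plan that does not begin with arm 2 thus has $J\le J^\circ-4/T$. This margin exceeds the error in Lemma 5, so the policy pulls arm 2 on $\mathcal E$. That action has conditional regret at least $-m_2\ge1/2$. Summing over $t\le T/2$ gives regret at least $pT/8$. ∎

## D. Proof of Theorem 3

All constants in this section are absolute.

### D.1. Proof of Part (i)

Set $\Delta=10^{-5}\sqrt{K/T}$ and take the prior $\mathcal N(-2\Delta,\,1/(16T))$. All precisions lie in $[16T,17T]$. By (2), TS has regret at most $\sqrt T/4$. Also, $W^{\rm TS}=T\,\mathbb E\theta^+\le\sqrt T/4$.

By taking $K_0$ large, we make $T^{-1/2}$ an arbitrarily small multiple of $\Delta$. After any $t\le T/2$ periods, Chebyshev's inequality then gives $m\in[-3\Delta,-\Delta]$ with probability at least $1/2$. Fix such a belief, with $N\ge T/2$.

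Let $S_a$ be the partial sums of the simulated noise of arm $a$. By (1), $m(\mathbf n)$ is a convex combination of $m$ and $\tilde\theta$, plus
$$\Lambda(\mathbf n)^{-1}\sum_ax_aS_a(n_a).\tag{18}$$

**Step 1: The event.** Put $\ell=\lfloor T/(4K)\rfloor\ge T/(8K)$, and choose $R$ with $2^{R-1}<N\le2^R$. Let $w(l)$ be the largest absolute increment of $S_1$ over a subinterval of $[0,T]$ of length at most $l$. Each of the following has probability at least $7/8$:
$$|\tilde\theta-m|\le\Delta,\qquad X\triangleq\sum_{a\ge1}x_aS_a(\ell)^+\ge\frac{\sqrt{KT}}{20},$$
$$\max_{a\ge1,\ j\le\ell}|S_a(j)|\le C\sqrt T,\qquad\sum_{r=0}^Rw(2^r)\le C\sqrt T.$$
The first two follow from Chebyshev's inequality, since $\mathbb EX\ge\sqrt{KT}/15$ and $\operatorname{Var}X\le T$. The third follows from Kolmogorov's inequality and a union bound. For the fourth, cover $[0,T]$ by $O(T/l)$ overlapping windows of length $2l$. Doob's $L^4$ inequality gives $\mathbb Ew(l)^4\le CTl$, so $\sum_r\mathbb Ew(2^r)\le C\sqrt T$.

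Work on the intersection of these four events, which has probability at least $1/2$.

**Step 2: The optimal value is large.** Consider the plan that pulls, in turn, each arm $a\ge1$ with $S_a(\ell)>0$ exactly $\ell$ times, and then pulls arm 1 to the end. The first phase lasts at most $T/4$ steps, and during it the sum in (18) is at least $-C\sqrt T$. The second lasts at least $T/4$ steps, and during it the sum is at least $X-C\sqrt T$. The optimal value is therefore at least
$$\frac T4\cdot\frac{X}{17T}-4\Delta T-C\sqrt T\ge60\Delta T.\tag{19}$$

**Step 3: No optimal plan uses arm 0.** Take an optimal plan and move its pulls of arm 0 to the end, which preserves its value. Let $m_s$ be its posterior mean after $s$ steps. It suffices to show that $m_{N-1}>0$, since arm 0 is then not optimal in the last step.

The payoff of step $s+1$ is at most $m_s^+$. Define
$$M_r\triangleq\max\{m_s^+:\ \max(0,N-2^r)\le s\le N-1\}.$$
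By (19), $M_R\ge60\Delta$.

Suppose that $M_r>M_{r-1}$, and let $s$ attain $M_r$. Then $m_s=M_r$ and $2^{r-1}<N-s\le2^r$. If we continued from step $s$ with arm 1 alone, then by (1) every remaining payoff would be at least $M_r-e_r$, where
$$e_r\triangleq\frac{2^r(M_R+4\Delta)+w(2^r)}{16T}.$$
By optimality, the last $N-s$ payoffs of our plan average at least $M_r-e_r$. All of them are at most $M_r$, and at least half are at most $M_{r-1}$. Hence $M_{r-1}\ge M_r-2e_r$. This inequality is trivial if $M_r=M_{r-1}$.

Summing over $r$ and using $\sum_{r\le R}2^r\le4T$, we find
$$M_0\ge M_R-\tfrac12(M_R+4\Delta)-C/\sqrt T\ge28\Delta-C/\sqrt T>0.$$

**Step 4: Regret.** On this event, every selection rule pulls an arm with $\bar\mu_a\le-\Delta/2$, although arm 0 has mean zero. Summing over $t\le T/2$ gives regret at least $\Delta T/16$.

Finally, the optimal inner value is always nonnegative. Applying (19) at $t=0$ gives $W^{\text{V-Zero}}\ge30\Delta T\ge W^{\rm TS}+\Delta T$. ∎

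### D.2. Proof of Part (ii)

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). Under our assumptions, any sequence of at most $T$ pulls starting from the prior, with precision $\Lambda_{s-1}$ before the $s$th pull, satisfies
$$\sum_s\|x_{a_s}\|^2_{\Lambda_{s-1}^{-1}}\le D\triangleq2d\log(1+T).$$
Apply this to the real history followed by a plan. With Lemma 3 and Cauchy–Schwarz, it shows that each plan's value is within $Z\sqrt{ND}$ of $\sum_s\tilde\mu_{a_s}$. An optimal plan therefore satisfies
$$\frac1N\sum_su_{a_s}\le2Z\sqrt{D/N}.$$
The left side is the expected sampled gap at a uniformly random position. Moreover, $\tilde\mu_{A_t}-\bar\mu_{A_t}\le Z\|x_{A_t}\|_{\Lambda^{-1}}$.

Substitute both bounds into (2), and apply Cauchy–Schwarz and the potential lemma to the real pulls. The regret is at most
$$5\sqrt{DT\,(d+CK\log T)}\le C\sqrt{d(d+K)T}\,\log T.\qquad∎$$
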